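# Relatively complete recourse and the concentration of prices in sampled stochastic convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets proved that a strictly feasible two-stage stochastic convex program with relatively complete recourse has summable multipliers. In their examples this hypothesis also removes the price of order $N$ that appears in a discretization with $N$ scenarios. We show that the second effect is not general. An explicit program with two first-stage variables has a unique summable multiplier for every cost vector outside a disk. Yet its sampled version moves the whole first-stage price onto one scenario, with a limiting probability that is computed exactly and can be close to 1.

For strictly feasible programs with relatively complete recourse and compact decision sets, we prove that multipliers without such concentration exist in two cases. The first is that of one first-stage variable. The second is that of a recourse cost which is Lipschitzian in each scenario, together with a first-stage cost vector drawn from a density. The Lipschitz constants need not be summable. In the second result the randomization cannot be dropped, and no weaker modulus of continuity suffices.

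## 1. Introduction

We work with the model of Rockafellar and Wets [1]. Let $C_1\subset R^n$ and $C_2\subset R^{n'}$ be nonempty closed convex sets, and let $(S,\Sigma,\sigma)$ be a probability space. The costs $f_{10}$, $f_{20}(s,\cdot,\cdot)$ and the finitely many components of $f_1$, $f_2(s,\cdot,\cdot)$ are finite convex functions. For fixed values of the other arguments, $f_{20}$ is summable in $s$ and $f_2$ is bounded and measurable in $s$. Given $c\in R^n$, the problem $\mathbf P(c)$ is to minimize

$$f_{10}(x)-c\cdot x+\int f_{20}(s,x,z(s))\,\sigma(ds) \tag{1.1}$$

over $x\in C_1$ and essentially bounded measurable $z:S\to C_2$, subject to

$$f_1(x)\le 0,\qquad f_2(s,x,z(s))\le 0\quad\text{almost surely}. \tag{1.2}$$

The Lagrangian is obtained by adding $y_1\cdot f_1(x)+\int y_2(s)\cdot f_2(s,x,z(s))\,\sigma(ds)$ to (1.1). Let $g(y_1,y_2)$ be its infimum in $(x,z)$. The dual problem $\mathbf D(c)$ is to maximize $g$ over $y_1\ge0$ and summable $y_2\ge0$. For a multiplier vector, $|\cdot|$ is the sum of the components. Elsewhere it is the Euclidean norm.

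Let $K_1=\{x\in C_1\mid f_1(x)\le0\}$, and let $K_2$ be the set of $x$ that admit a feasible recourse $z$. The program has *relatively complete recourse* if $K_1\subset K_2$. It is *strictly feasible* if, for some $\tau>0$, all the inequalities (1.2) can be met with $-\tau$ in place of $0$. By [1, Thm. 1], these two properties imply

$$\inf\mathbf P(c)=\max\mathbf D(c). \tag{1.3}$$

Our standing hypothesis is:

**(A)** *$C_1$ and $C_2$ are compact, and the program is strictly feasible with relatively complete recourse.*

Given scenarios $s_1,\dots,s_N$, let $\mathbf P_N(c)$ and $\mathbf D_N(c)$ be the problems in which each $s_i$ has weight $1/N$. A solution of $\mathbf D_N(c)$ consists of a first-stage price $y_1$ and scenario prices $y_2^1,\dots,y_2^N$. Strict feasibility bounds the average of the $|y_2^i|$, so a single price is at most of order $N$.

That order is reached in Example 1 of [1], where the recourse is not relatively complete. The large price is the discrete counterpart of the singular multiplier in Example 2 of [1]. In Examples 1′ and 2′ of [1] the induced constraint is imposed in the first stage, and neither is needed any longer. It is natural to try to improve (1.3) accordingly, by showing that (A) also allows the prices of $\mathbf P_N(c)$ to be kept from concentrating. Our main example shows that this is impossible.

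*Example* 1. Let $\kappa>0$. Let $\varphi$ be continuous and concave on $[0,1]$ and twice continuously differentiable on $(0,1]$, with

$$\varphi(0)=0,\qquad \varphi'(1)>0,\qquad \varphi'(0+)=\infty,\qquad \int_0^1\varphi'(r^2)\,dr<\infty. \tag{1.4}$$

The simplest choice is $\varphi(r)=r^\gamma$ with $\frac12<\gamma<1$. Let $\psi$ be the inverse of $\varphi$, continued by $0$ on the left and along its tangent on the right. Then $\psi$ is convex and continuously differentiable.

Take $S=[0,1)$ with Lebesgue measure and $e(s)=(\cos\pi s,\sin\pi s)$. The symbol $\perp$ denotes counterclockwise rotation through a right angle. With $C_1=[-2,2]^2$ and $C_2=[-1,\varphi(1)+1]$, the problem is to minimize

$$-c\cdot x+\int_0^1\big(\kappa|e(s)^\perp\cdot x|-z(s)\big)\,ds$$

subject to

$$|x|^2-1\le0,\qquad \psi(z(s))+(e(s)\cdot x)^2-1\le0 .$$

The origin is strictly feasible, and both $K_1$ and $K_2$ are the unit disk. Thus (A) holds. Put

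$$R_0=\frac{2\kappa}{\pi}+\frac2\pi\int_0^\pi\varphi'(\sin^2\theta)\cos^2\theta\,d\theta .$$

**THEOREM 1.** *In Example 1, let $R>R_0$, and set*

$$\bar y_1=\frac{R-R_0}{2},\qquad p=\frac{2\kappa}{\pi R}.$$

(a) *If $|c|=R$, then $\mathbf D(c)$ has exactly one solution, namely $\bar y_1$ together with $\bar y_2(s)=\varphi'\big(1-(e(s)\cdot c)^2/R^2\big)$.*

(b) *Suppose either that $c$ is any fixed vector of length $R$ and the $s_i$ are independent and uniform on $S$, or that $s_i=(i-1)/N$ and $c$ is uniform on the circle of radius $R$. Then for $N\ge2$ the problem $\mathbf D_N(c)$ almost surely has exactly one solution. As $N\to\infty$, the pair*

$$\Big(y_1,\ \frac1N\max_i y_2^i\Big)$$

*converges in distribution to a pair equal to $(0,\bar y_1)$ with probability $p$ and to $(\bar y_1,0)$ with probability $1-p$.*

If we take $R=R_0+2$ and let $\kappa$ grow, then $\bar y_1=1$ while $p$ tends to 1. For $\varphi(r)=r^\gamma$, the true multiplier belongs to $\mathscr L^q$ whenever $q<1/(2-2\gamma)$. So no fixed finite moment of the true multiplier excludes the phenomenon.

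The next result identifies what does exclude it. Define the recourse cost

$$Q(s,x)=\min\{f_{20}(s,x,z)\mid z\in C_2,\ f_2(s,x,z)\le0\}.$$

**THEOREM 2.** *Assume* (A), *and suppose that $Q(s,\cdot)$ is Lipschitzian on $K_1$ for almost every $s$. Let the $s_i$ be independent with law $\sigma$, and let $c$ be a random vector that has a density and is independent of them. For every $\delta>0$ there is a convex function $\Theta:[0,\infty)\to[0,\infty)$, with $\Theta(0)=0$ and $\Theta(r)/r\to\infty$, having the following property. For all large $N$, with probability at least $1-\delta$, the problem $\mathbf D_N(c)$ has a solution satisfying*

$$\frac1N\sum_{i=1}^N\Theta(|y_2^i|)\le1. \tag{1.5}$$

Condition (1.5) expresses uniform integrability, and it forces $\max_i|y_2^i|=o(N)$. Nothing is assumed about the distribution of the Lipschitz constants. The theorem therefore covers every linear recourse problem satisfying (A), including those with a random recourse matrix. It cannot be asserted of all solutions of $\mathbf D_N(c)$, since in Example 1′ of [1] the multiplier with the large price remains optimal.

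The duality theory used here originates in [1]–[3]. It has been extended to general multistage models by Pennanen and Perkkiö [4], and to Banach spaces by Geiersbach and Wollner [5]. These results concern a fixed probability measure. For sampled programs, King and Wets [6] proved consistency of the primal solutions. The usual finer theory assumes a summable Lipschitz constant [7, Chap. 5], and in that case uniformly integrable prices are easily obtained (see Lemma 1(c) below). Geiersbach and Milz [8] study limits of sample multipliers for almost sure constraints, in a setting that admits measures as multipliers. Tian and Royset [9] show that uniform laws of large numbers can fail for subdifferentials of Lipschitzian integrands, which is a different effect. We know of no earlier result that decides whether relatively complete recourse prevents the concentration of sample prices.

Two ideas in the proof of Theorem 2 are borrowed. Computing the law of a randomly tilted minimizer by a change of variables, and reaching nonsmooth problems by approximation, is the method of objective perturbation [10], [11]. The determinant comparison is the one behind the superadditivity of Monge–Ampère measures [12].

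Theorem 1 is proved in §2. Section 3 relates multipliers to slopes of $Q$ and settles the case $n=1$. Theorem 2 is proved in §4, where we also show that its hypotheses are needed.

## 2. Concentration of prices

*Proof of Theorem* 1. For $|x|\le1$ the best recourse is $z(s)=\varphi(1-(e(s)\cdot x)^2)$, so

$$Q(s,x)=\kappa|e(s)^\perp\cdot x|-\varphi\big(1-(e(s)\cdot x)^2\big). \tag{2.1}$$

The function $t\mapsto-\varphi(1-t^2)$ is strictly convex. Hence $\mathbf P_N(c)$ has a unique solution when $N\ge2$ and the $s_i$ are distinct, as we now assume.

By Slater's theorem $\mathbf D_N(c)$ has solutions, and each forms a saddle point with the primal solution. Stationarity in $z$ reads $y_2^j\psi'(z_j)=1$, or

$$y_2^j=\varphi'\big(1-(e(s_j)\cdot x)^2\big). \tag{2.2}$$

If $|x|<1$, then $y_1=0$. If $|x|=1$, stationarity along the radius determines $y_1$. Thus the dual solution is unique.

Write $x=\rho u$, where $0<\rho\le1$ and $u=(\cos\alpha,\sin\alpha)$, and put $\theta_j=\alpha-\pi s_j$. Define

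$$\begin{aligned}
w(\rho,\theta)&=2\rho\,\varphi'(1-\rho^2\cos^2\theta),\\
a(\rho,\theta)&=\kappa|\sin\theta|+w(\rho,\theta)\cos^2\theta,\\
b(\rho,\theta)&=\big(\kappa\operatorname{sgn}\sin\theta-w(\rho,\theta)\sin\theta\big)\cos\theta .
\end{aligned}$$

These functions have period $\pi$ in $\theta$. When $\sin\theta_j\ne0$, the gradient of $Q(s_j,\cdot)$ at $x$ is $a(\rho,\theta_j)u+b(\rho,\theta_j)u^\perp$.

Suppose $\rho|\cos\theta_j|<1$ for all $j$. Then $x$, a number $y_1\ge0$ and the prices (2.2) are optimal if $y_1(1-\rho)=0$ and

$$c\cdot u=2\rho y_1+\frac1N\sum_j a(\rho,\theta_j),\qquad c\cdot u^\perp=\frac1N\sum_j b(\rho,\theta_j). \tag{2.3}$$

Here $\operatorname{sgn}0$ may be given any value in $[-1,1]$.

Over a period, $a(1,\cdot)$ has mean $R_0$ and $b(1,\cdot)$ has mean $0$. Hence $x=c/R$ and the multipliers in (a) satisfy (2.3) with integrals in place of averages. They therefore give a saddle point for $\mathbf P(c)$. Every solution of $\mathbf D(c)$ forms a saddle point with this same primal solution, and stationarity determines it as before. This proves (a).

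We prepare for (b) with three observations.

First, in the case of independent scenarios, a rotation of $c$ can be compensated by a common shift of the $s_i$ modulo 1. The law of the multipliers therefore depends only on $|c|$. In both cases we may thus take $c$ uniform on the circle and independent of the scenarios.

Second, $r\mapsto\varphi'(r^2)$ is nonincreasing and summable. So $r\varphi'(r^2)$ tends to $0$ at $0$, and an integration by parts shows that its derivative is summable. Consequently

$$b(1,\theta)=\big(\kappa-2\sin\theta\,\varphi'(\sin^2\theta)\big)\cos\theta$$

is absolutely continuous on $(0,\pi)$, with limits $\kappa$ and $-\kappa$ at the two ends. It follows that

$$\frac1\pi\int_0^\pi\frac{\partial b}{\partial\theta}(1,\theta)\,d\theta=-\frac{2\kappa}\pi. \tag{2.4}$$

Third, let $h$ have period $\pi$ and be summable over a period, with mean $\bar h$.

(i) If $\alpha$ is uniform and independent of the scenarios, then $N^{-1}\sum_jh(\alpha-\pi s_j)\to\bar h$ in probability.

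(ii) Suppose $h$ is continuous on $(0,\pi)$ and $|h(\theta)|\le\text{const}\cdot\varphi'(\sin^2\theta)$. Then $N^{-1}\sum_{j\ne i}h(\pi s_i-\pi s_j)$ has a law that does not depend on $i$, and it tends to $\bar h$ in probability.

For independent scenarios both assertions are the law of large numbers. For equally spaced scenarios, (i) holds in $\mathscr L^1(d\alpha)$, because it holds for continuous $h$ and averaging is a contraction. Assertion (ii) is then the convergence of Riemann sums under a summable majorant that is monotone near each endpoint.

Now fix a small $\delta>0$. The constants in $O(\delta)$ depend only on $\kappa,\varphi,R$. We bound the probability of each of the two outcomes from below.

*Solutions on the unit circle.* Let $A(\alpha)$ and $B(\alpha)$ be the two averages in (2.3) with $\rho=1$. Let $U$ be the open set of angles $\alpha$ for which no $\sin\theta_j$ vanishes and

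$$|A-R_0|<\delta,\quad |B|<\delta,\quad \Big|B'+\frac{2\kappa}\pi\Big|<\delta,\quad \max_j\varphi'(\sin^2\theta_j)<\delta N .$$

By (i) and (2.4), the expected length of $U$ tends to $2\pi$. For the last condition, apply (i) to $(\varphi'(\sin^2\theta)-M)^+$ with $M$ large.

For $\alpha\in U$ put $c(\alpha)=\sqrt{R^2-B^2}\,u+Bu^\perp$. By (2.3), the solution for this cost is $u$, and

$$y_1=\bar y_1+O(\delta),\qquad N^{-1}\max_j y_2^j<\delta. \tag{2.5}$$

The map $\alpha\mapsto c(\alpha)$ is one-to-one on $U$, since solutions are unique. The polar angle of $c(\alpha)$ is $\alpha+\arcsin(B/R)$, and its derivative is

$$1+\frac{B'}{\sqrt{R^2-B^2}}=1-p+O(\delta).$$

Integrating over $U$ and taking expectations, we find that (2.5) has probability at least $1-p-O(\delta)-o(1)$.

*Solutions on a scenario's own diameter.* Fix $i$, and let $u$ be one of $\pm e(s_i)$. For $\rho<1$ set

$$A_i(\rho)=\frac{w(\rho,0)}N+\frac1N\sum_{j\ne i}a(\rho,\theta_j),\qquad B_i(\rho)=\frac1N\sum_{j\ne i}b(\rho,\theta_j).$$

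By (2.3), the solution is $\rho u$, with $y_1=0$, whenever

$$c\cdot u=A_i(\rho),\qquad |c\cdot u^\perp-B_i(\rho)|\le\kappa/N. \tag{2.6}$$

The function $w$ increases with $\rho$. Choose $\rho_0\in(1-\delta,1)$ so that $w(1,\cdot)-w(\rho_0,\cdot)$ has mean less than $\delta/2$. This difference bounds the variation of both $a$ and $b$ over $\rho_0\le\rho\le1$. Call $i$ *regular* if, for all $\rho\in[\rho_0,1)$,

$$\Big|A_i(\rho)-\frac{w(\rho,0)}N-R_0\Big|\le\delta,\qquad |B_i(\rho)|\le\delta,\qquad \frac1N\sum_j\cos^2\theta_j\ge\frac14. \tag{2.7}$$

By (ii), the probability that $i$ is regular does not depend on $i$ and tends to 1.

Let $i$ be regular. We have $\partial w/\partial\rho\ge2\varphi'(1)$ everywhere, and $\partial w/\partial\rho$ is bounded where $|\cos\theta|\le\frac12$. Where $|\cos\theta|>\frac12$ we have $|\cos\theta|\le2\cos^2\theta$. Hence

$$A_i'\ge\tfrac12\varphi'(1),\qquad |B_i'|\le2A_i'+\text{const}\le\text{const}\cdot A_i', \tag{2.8}$$

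with constants depending only on $\varphi$.

For large $N$ we have $A_i(\rho_0)\le R_0+2\delta$. Since $\varphi'(0+)=\infty$, we also have $A_i(\rho)\to\infty$ as $\rho\to1$. Thus for $|v|\le2\delta$ there is a unique $\rho(v)\in[\rho_0,1)$ with $A_i(\rho(v))=\sqrt{R^2-v^2}$.

By (2.8), the function $v\mapsto v-B_i(\rho(v))$ has Lipschitz constant at most $1+O(\delta)$ on $[-2\delta,2\delta]$. By (2.7), its range contains $[-\delta,\delta]$. For $N\ge\kappa/\delta$, it therefore lies in $[-\kappa/N,\kappa/N]$ on a set of length at least $(1-O(\delta))2\kappa/N$.

For $v$ in this set, the cost $c=\sqrt{R^2-v^2}\,u+vu^\perp$ satisfies (2.6). The largest scenario price is then $y_2^i=w(\rho,0)/(2\rho)$, and (2.7) yields

$$y_1=0,\qquad N^{-1}\max_jy_2^j=\bar y_1+O(\delta). \tag{2.9}$$

Each regular index supplies two such sets of costs, one for each sign of $u$. All these sets are disjoint, because the corresponding solutions lie on different rays. Their expected total arc length is at least $4\kappa(1-O(\delta))-o(1)$, on a circle of length $2\pi R$. Thus (2.9) has probability at least $p-O(\delta)-o(1)$.

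For small $\delta$ the events (2.5) and (2.9) are disjoint, and the two lower bounds add up to $1-O(\delta)-o(1)$. Letting $N\to\infty$ and then $\delta\to0$ proves (b). ∎

## 3. Multipliers and slopes of the recourse cost

Assume (A), and write $K=K_1$. A convex function on a box is bounded in absolute value in terms of its values at the vertices and the center. So there are a summable function $\beta$ and a constant $b_0$ that bound $|f_{20}|$ and the absolute values of the components of $f_2$, respectively, whenever $\operatorname{dist}(x,C_1)\le1$ and $z\in C_2$.

Apply relatively complete recourse to a countable dense subset of $K$, and use the compactness of $C_2$. After a null set is deleted from $S$, every $Q(s,\cdot)$ is then finite, convex and lower semicontinuous on $K$, with $|Q(s,\cdot)|\le\beta(s)$. We may also suppose that the strictly feasible recourse is strictly feasible for every $s$.

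Define the slope

$$\ell(s,x)=\sup_{x'\in K\setminus\{x\}}\frac{(Q(s,x)-Q(s,x'))^+}{|x-x'|},\qquad x\in K,$$

an empty supremum being $0$. The function $Q$ is jointly measurable, being the increasing limit of its penalty approximations, which are continuous in $x$. The supremum defining $\ell$ can be restricted to a countable dense subset of $\operatorname{ri}K$, and so can the supremum defining the Lipschitz constant $\sup_x\ell(s,x)$. Both are therefore measurable. We shall use the interchange of minimization and integration [13, Thm. 14.60]. In particular, $\mathbf P(c)$ amounts to minimizing $f_{10}(x)-c\cdot x+\int Q(s,x)\,\sigma(ds)$ over $K$.

For a finite, lower semicontinuous convex function $H$ on $K$ and $r\ge0$, put

$$H^{[r]}(x)=\min_{x'\in K}\{H(x')+r|x-x'|\},\qquad x\in R^n .$$

This function is convex and $r$-Lipschitzian. On $K$ it is the largest $r$-Lipschitzian minorant of $H$. It equals $H$ at each point where the slope of $H$ is at most $r$.

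Given $s_1,\dots,s_N$, a set $J\subset\{1,\dots,N\}$ and a finite convex function $f$, let $\mathbf P[J,f]$ be the program with objective

$$f(x)+\frac1N\sum_{i\in J}f_{20}(s_i,x,z_i).$$

Its constraints are those of the first stage and those of the scenarios in $J$. By Slater's theorem its dual has solutions, with no duality gap. We call them its multipliers. Put $\Gamma=(2+\operatorname{diam}K)/\tau$.

**LEMMA 1.** (a) *Every multiplier of $\mathbf P[J,f]$ satisfies*

$$\tau\Big(|y_1|+\frac1N\sum_{i\in J}|y_2^i|\Big)\le\frac2N\sum_{i\in J}\beta(s_i)+\max_Kf-\min_Kf .$$

(b) *Suppose one point $\bar x$ is optimal for finitely many programs $\mathbf P[J_k,f^k]$ with disjoint $J_k$. Choose a multiplier for each. Adding the first-stage prices and keeping the scenario prices gives a multiplier of $\mathbf P[\bigcup J_k,\sum f^k]$.*

(c) *Suppose $\bar x$ is optimal for $\mathbf P[J,f]$, and each $Q(s_i,\cdot)$, $i\in J$, is $L_i$-Lipschitzian on a closed convex neighborhood $V$ of $\bar x$ relative to $K$. Then there is a multiplier with $|y_2^i|\le\Gamma(\beta(s_i)+L_i)$ for all $i\in J$.*

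*Proof.* The optimal value is at least $\min_Kf-N^{-1}\sum_J\beta(s_i)$. It is at most the value of the Lagrangian at the strictly feasible point. Comparing the two gives (a).

In (b) the Lagrangians add. The infimum of their sum is at least the sum of the optimal values, which is the cost of $\bar x$ in the combined program. Weak duality gives the conclusion.

For (c), extend each $Q(s_i,\cdot)$ from $V$ to a convex $L_i$-Lipschitzian function on $R^n$. The sum rule [14, Thm. 23.8] provides subgradients $v_i$ of these extensions at $\bar x$ such that $\bar x$ minimizes $f(x)+N^{-1}\sum v_i\cdot x$ over $V$. Also $|v_i|\le L_i$, and $\bar x$ minimizes $Q(s_i,x)-v_i\cdot x$ over $V$. By convexity, all these minima hold over $K$. Thus $\bar x$ is optimal for $\mathbf P[\emptyset,f+N^{-1}\sum v_i\cdot x]$ and for each $\mathbf P[\{i\},-N^{-1}v_i\cdot x]$. Apply (a) to the latter programs, and then (b). ∎

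The next lemma is the form in which we use the theorem of Rockafellar and Wets.

**LEMMA 2.** *For each $c$ there is a function $q_c\le Q$ on $S\times K$, summable in $s$ and Lipschitzian in $x$ with a summable constant $m_c(s)$, such that*

$$\min_{x\in K}\Big\{f_{10}(x)-c\cdot x+\int q_c(s,x)\,\sigma(ds)\Big\}=\min\mathbf P(c). \tag{3.1}$$

*If $\bar x$ is optimal for $\mathbf P(c)$, then $\ell(s,\bar x)\le m_c(s)$ almost surely.*

*Proof.* Let $(y_1,y_2)$ solve $\mathbf D(c)$, as (1.3) permits, and set

$$q_c(s,x)=\min_{z\in C_2}\{f_{20}(s,x,z)+y_2(s)\cdot f_2(s,x,z)\}.$$

This function is convex in $x$ and does not exceed $Q$. Within distance 1 of $C_1$, its absolute value is at most $\beta(s)+b_0|y_2(s)|$. We may therefore take $m_c=2(\beta+b_0|y_2|)$.

Since $y_1\cdot f_1\le0$ on $K$, the left side of (3.1) is at least $g(y_1,y_2)=\min\mathbf P(c)$. The reverse inequality follows from $q_c\le Q$. At an optimal $\bar x$, (3.1) forces $q_c(s,\bar x)=Q(s,\bar x)$ almost surely. Then

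$$Q(s,\bar x)-Q(s,x)\le q_c(s,\bar x)-q_c(s,x)\le m_c(s)|\bar x-x| .\qquad∎$$

**THEOREM 3.** *Assume* (A) *with $n=1$, and let the $s_i$ be independent with law $\sigma$. For every $c$ there is a summable function $m$ such that, almost surely, for all large $N$ the problem $\mathbf D_N(c)$ has a solution with $|y_2^i|\le m(s_i)$ for all $i$. For these solutions, $\max_i|y_2^i|=o(N)$ almost surely.*

*Proof.* If the left endpoint of the interval $K$ is optimal for $\mathbf P(c)$, call it $x'$. Otherwise let $x'$ be an interior point of $K$ to the left of all optimal points. Define $x''$ in the same way on the right.

The functions $\ell(\cdot,x')$ and $\ell(\cdot,x'')$ are summable. At an optimal point this follows from Lemma 2. At an interior point the slope is at most $2\beta(s)$ divided by the distance to the nearer endpoint. By convexity, $Q(s,\cdot)$ is Lipschitzian on $V=[x',x'']$ with constant $L(s)=\max\{\ell(s,x'),\ell(s,x'')\}$.

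Fix an optimal $\bar x$. If $x'$ is not optimal, the strong law of large numbers shows that its sample cost eventually exceeds that of $\bar x$. By convexity, all solutions of $\mathbf P_N(c)$ then lie strictly to the right of $x'$. The same reasoning applies to $x''$. Thus $V$ is eventually a neighborhood, relative to $K$, of every sample solution. Lemma 1(c) gives the result with $m=\Gamma(\beta+L)$. Finally, $\max_{i\le N}m(s_i)=o(N)$ almost surely because $m$ is summable. ∎

The examples of [1] have one first-stage variable. Theorem 3 shows that the two variables of our Example 1 are needed.

## 4. Lipschitzian recourse and perturbed costs

Let $G$ be a finite convex function on $R^n$. For almost every $c$, the function $G(x)-c\cdot x$ has a unique minimizer $x_G(c)$ over $K$. Indeed, the conjugate of the restriction of $G$ to $K$ is finite, hence differentiable almost everywhere. For the same reason $\mathbf P(c)$ has a unique first-stage solution $x(c)$ for almost every $c$.

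For a continuous function $\chi\ge0$ of compact support, let $\mu[G,\chi]$ be the image of the measure $\chi(c)\,dc$ under $x_G$. Put

$$\chi_\varepsilon(c)=\min_{|c'-c|\le\varepsilon}\chi(c').$$

**LEMMA 3.** (a) *If $H$ is convex and $\varepsilon$-Lipschitzian on $R^n$, then $\mu[G+H,\chi]\ge\mu[G,\chi_\varepsilon]$.*

(b) *Let $F(s,x)$ be summable in $s$, and convex and $M$-Lipschitzian in $x\in R^n$. Put $G=f_{10}+\int F(s,\cdot)\,\sigma(ds)$ and $G_N=f_{10}+N^{-1}\sum F(s_i,\cdot)$, where the $s_i$ are independent with law $\sigma$. Then*

$$E\,\mu[G_N,\chi]\ge a_N\,\mu[G,\chi_\varepsilon],$$

*where the sequence $a_N$ depends only on $n,M,\varepsilon$ and tends to $1$.*

*Proof.* We first regularize. Convolve each convex function with a smooth symmetric probability kernel supported in the ball of radius $1/j$. To the resulting objective add $|x|^2/j$ and the same convolution of $j\operatorname{dist}(x,K)^2$, and minimize over all of $R^n$.

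The regularized version of $G$ is at least $G+j\operatorname{dist}(\cdot,K)^2$, by Jensen's inequality, and it tends to $G$ uniformly on $K$. So its tilted minimizer tends to $x_G(c)$ whenever the latter is unique. The same holds for $G+H$ and $G_N$. By dominated convergence, all the measures in the lemma are weak limits of their regularized versions. Inequalities between measures survive weak limits, and convolution does not increase Lipschitz constants. It therefore suffices to treat the regularized functions, for which we keep the same names.

Now $\nabla G$ is a diffeomorphism of $R^n$ with inverse $x_G$, and $\mu[G,\chi]$ has density $\chi(\nabla G)\det\nabla^2G$. Assertion (a) follows from

$$\chi(\nabla G+\nabla H)\det(\nabla^2G+\nabla^2H)\ge\chi_\varepsilon(\nabla G)\det\nabla^2G .$$

For (b), fix $x$ and write

$$\nabla^2G_N(x)=\frac1N\sum_iW_i,\qquad \nabla G_N(x)=\nabla G(x)+\frac1N\sum_iX_i .$$

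The pair $(W_i,X_i)$ depends only on $s_i$. The matrix $W_i$ is bounded and positive semidefinite with mean $\nabla^2G(x)$, while $EX_i=0$ and $|X_i|\le2M$.

The mixed discriminant $\Delta$ is the symmetric multilinear form with $\Delta(W,\dots,W)=\det W$. It is nonnegative on positive semidefinite matrices [15]. Expand $\det\nabla^2G_N$ multilinearly and discard the terms with a repeated index. By symmetry,

$$E\big[\chi(\nabla G_N)\det\nabla^2G_N\big]\ge\frac{N(N-1)\cdots(N-n+1)}{N^n}\,E\big[\chi(\nabla G_N)\,\Delta(W_1,\dots,W_n)\big].$$

The event $|N^{-1}\sum_{i>n}X_i|\le\varepsilon/2$ is independent of $s_1,\dots,s_n$. By Chebyshev's inequality it has probability at least $1-16M^2/(N\varepsilon^2)$. If $N\ge4Mn/\varepsilon$, then $\chi(\nabla G_N)\ge\chi_\varepsilon(\nabla G)$ on this event. Finally, independence gives $E\Delta(W_1,\dots,W_n)=\det\nabla^2G$. This proves (b). ∎

*Proof of Theorem* 2. It is enough to obtain probability $1-8\delta$. At a cost of $\delta$, we may replace the density of $c$ by a continuous density $\chi$ of compact support. Choose $\varepsilon>0$ with $\int\chi_\varepsilon\ge1-\delta$, and write $\mu[G]=\mu[G,\chi]$.

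If $H$ is convex and $\varepsilon$-Lipschitzian, the probability measures $\mu[G+H]$ and $\mu[G]$ both dominate $\mu[G,\chi_\varepsilon]$. Hence, for every Borel set $B$,

$$|\mu[G+H](B)-\mu[G](B)|\le\delta. \tag{4.1}$$

This bound does not depend on $G$.

*Step* 1: *separating the steep scenarios.* Let $\lambda(s)=\beta(s)+\sup_x\ell(s,x)$, which we may suppose finite for all $s$. For $M>0$, let $F_M(s,\cdot)$ be $Q(s,\cdot)^{[M]}$ if $\lambda(s)\le M$, and $0$ otherwise. In the first case it agrees with $Q(s,\cdot)$ on $K$. Set

$$G^M=f_{10}+\int F_M\,d\sigma,\qquad H^M=\int_{\lambda>M}Q\,d\sigma,\qquad T_M(x)=\int_{\lambda>M}\big(\beta(s)+\ell(s,x)\big)\,\sigma(ds).$$

Fix $c$ for which $x(c)$ is unique. Lemma 2 gives $T_M(x(c))\to0$ as $M\to\infty$. For large $M$ we also have $\int_{\lambda>M}m_c\,d\sigma\le\varepsilon$. Then, on $K$,

$$\int_{\lambda>M}q_c\,d\sigma\le(H^M)^{[\varepsilon]}\le H^M .$$

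Together with (3.1), this shows that for all large $M$,

$$x(c)\ \text{ minimizes }\ G^M(x)+(H^M)^{[\varepsilon]}(x)-c\cdot x\ \text{ over }K. \tag{4.2}$$

We can therefore choose $M_0<M_1<\cdots$, tending to infinity, with two properties. Statement (4.2) holds for $M=M_0$ with probability at least $1-\delta$. For each $k\ge1$, the inequality $T_{M_{k-1}}(x(c))\le\delta\varepsilon4^{-k}$ fails with probability at most $\delta2^{-k}$. Put $G=G^{M_0}$ and

$$Z=\{x\in K\mid T_{M_{k-1}}(x)\le\delta\varepsilon4^{-k}\text{ for all }k\ge1\}.$$

Then $\mu[G+(H^{M_0})^{[\varepsilon]}](Z)\ge1-2\delta$, and (4.1) gives $\mu[G](Z)\ge1-3\delta$.

*Step* 2: *sampling the other scenarios.* Let $G_N=f_{10}+N^{-1}\sum F_{M_0}(s_i,\cdot)$ and $x_N'=x_{G_N}(c)$. By Lemma 3(b), for large $N$,

$$\Pr(x_N'\in Z)\ge a_N(1-4\delta)\ge1-5\delta. \tag{4.3}$$

*Step* 3: *restoring the steep scenarios.* Let $S_0=\{\lambda\le M_0\}$ and $S_k=\{M_{k-1}<\lambda\le M_k\}$ for $k\ge1$. Let $J_k=\{i\le N\mid s_i\in S_k\}$. Define the random set

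$$Z_N=\Big\{x\in K\ \Big|\ \frac1N\sum_{i\in J_k}\big(\beta(s_i)+\ell(s_i,x)\big)\le\varepsilon2^{-k}\text{ for all }k\ge1\Big\}.$$

We claim that

$$\Pr(x_N'\in Z\setminus Z_N)\le\delta. \tag{4.4}$$

This is trivial if $\sigma(S_0)=1$. Otherwise, condition on $c$, on $J_0$ and on the $s_i$ with $i\in J_0$. These determine $x_N'$, while the remaining scenarios have law $\sigma(\cdot\mid S\setminus S_0)$. If $x_N'\in Z$, the conditional expectation of the $k$th average in the definition of $Z_N$, evaluated at $x_N'$, is at most

$$\frac{N-\#J_0}{N\,\sigma(S\setminus S_0)}\;\delta\varepsilon4^{-k}.$$

The fraction has expectation 1. By Markov's inequality, the probability that $x_N'\in Z$ and the $k$th inequality fails is at most $\delta2^{-k}$. Summing over $k$ proves (4.4).

By (4.3) and (4.4), $E\,\mu[G_N](Z_N)\ge1-6\delta$. For the finitely many $k\ge1$ with $J_k\ne\emptyset$, put

$$H_k=\frac1N\sum_{i\in J_k}Q(s_i,\cdot),\qquad \tilde H_k=H_k^{[\varepsilon2^{-k}]}.$$

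The sum $\sum\tilde H_k$ is $\varepsilon$-Lipschitzian, and neither it nor $Z_N$ depends on $c$. Apply (4.1) for each fixed sample. We conclude that, with probability at least $1-7\delta$, the minimizer $\bar x$ of

$$G_N(x)+\sum_k\tilde H_k(x)-c\cdot x$$

over $K$ belongs to $Z_N$.

*Step* 4: *constructing the prices.* Suppose $\bar x\in Z_N$. The slope of $H_k$ at $\bar x$ is at most $\varepsilon2^{-k}$, so $\tilde H_k(\bar x)=H_k(\bar x)$. The sum rule gives $v_k\in\partial\tilde H_k(\bar x)$ such that $\bar x$ is optimal for

$$\mathbf P\Big[J_0,\ f_{10}-c\cdot x+\sum_kv_k\cdot x\Big].$$

Since $\tilde H_k\le H_k$ on $K$, the point $\bar x$ is also optimal for each $\mathbf P[J_k,-v_k\cdot x]$.

By Lemma 1(c), each of these programs has a multiplier with $|y_2^i|\le\Gamma\lambda(s_i)$. Because $|v_k|\le\varepsilon2^{-k}$ and $\bar x\in Z_N$, Lemma 1(a) shows that the same multipliers satisfy

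$$\frac1N\sum_{i\in J_k}|y_2^i|\le\Gamma\varepsilon2^{-k},\qquad k\ge1.$$

By Lemma 1(b), they combine into a solution of $\mathbf D_N(c)$.

In this solution, a price exceeding $\Gamma M_k$ belongs to some $J_l$ with $l>k$. Hence $N^{-1}\sum_i(|y_2^i|-\Gamma M_k)^+\le\Gamma\varepsilon2^{-k}$ for all $k\ge0$. Inequality (1.5) follows with

$$\Theta(r)=\frac1{2\Gamma\varepsilon}\sum_{k\ge0}(r-\Gamma M_k)^+ .\qquad∎$$

**COROLLARY A.** *Assume* (A). *The Lipschitz hypothesis of Theorem 2 holds if $C_2$ is polyhedral and $f_2(s,\cdot,\cdot)$ is affine for each $s$.*

*Proof.* For fixed $s$, the set of feasible recourses is a Lipschitzian function of $x$ where it is nonempty [16]. Moreover, $f_{20}(s,\cdot,\cdot)$ is Lipschitzian on $C_1\times C_2$. ∎

**COROLLARY B.** *Let $\omega\ge0$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\downarrow0$. Theorem 2 becomes false if its Lipschitz hypothesis is replaced by the requirement that the functions $Q(s,\cdot)$ have a common modulus of continuity $O(\omega)$ on $K$.*

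*Proof.* Choose positive numbers $r_k$ with $r_1\le1$ and $r_{k+1}\le r_k/2$, such that $\omega(r)\ge kr$ for $r\le r_k$. Put

$$\varphi(r)=r+\sum_kr_k(1-e^{-r/r_k}).$$

This function satisfies (1.4), since $\sum\sqrt{r_k}<\infty$. Also $\varphi(r)\le r+\sum\min\{r,r_k\}\le3r+\omega(r)$. By (2.1), the recourse costs of Example 1 have modulus of continuity at most $\kappa r+2\varphi(r)=O(\omega(r))$ as $r\downarrow0$.

Let $c$ be uniform on the annulus $R_0+1\le|c|\le R_0+2$. By Theorem 1 and dominated convergence, the probability that the unique dual solution has $\max_iy_2^i\ge N/4$ tends to a positive limit. For small $\delta$ this is incompatible with (1.5). ∎

The bound (1.5) also rules out the false first-stage price that occurs in Theorem 1.

**PROPOSITION.** *Assume* (A), *let the $s_i$ be independent with law $\sigma$, and fix $c$ and a function $\Theta$ of the kind in Theorem 2. Almost surely, every cluster point of first-stage prices of solutions of $\mathbf D_N(c)$ satisfying* (1.5), *as $N\to\infty$, is the first component of a solution of $\mathbf D(c)$.*

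*Proof.* The convex set $Y=\{y_2\ge0\mid\int\Theta(|y_2|)\,d\sigma\le1\}$ is weakly compact in $\mathscr L^1$, by the Dunford–Pettis theorem. For given $(x,z)$, let $h(s)$ be the largest of $0$ and the components of $f_2(s,x,z(s))$. Write $\Theta^*(v)=\sup_{r\ge0}\{rv-\Theta(r)\}$. The minimax theorem [17], followed by Lagrange duality for the integral constraint defining $Y$, gives

$$\max_{y_2\in Y}g(y_1,y_2)=\inf_{x,\,z,\,\nu>0}\Big\{f_{10}(x)-c\cdot x+y_1\cdot f_1(x)+\nu+\int\big[f_{20}(s,x,z(s))+\nu\Theta^*(h(s)/\nu)\big]\sigma(ds)\Big\}.$$

The expressions in braces are affine in $y_1$, with uniformly bounded gradients. So one countable family of triples $(x,z,\nu)$ gives the infimum for every $y_1$.

For a solution of $\mathbf D_N(c)$ satisfying (1.5), Young's inequality shows that $\min\mathbf P_N(c)$ is at most the sample version of each such expression. Almost surely, the sample averages converge for the whole countable family. On the other hand, $\liminf\min\mathbf P_N(c)\ge\min\mathbf P(c)$ almost surely. This follows from (3.1), since the sample averages of $q_c$ converge uniformly on $K$, its Lipschitz constant being summable.

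Thus every cluster point $y_1$ satisfies $\max_Yg(y_1,\cdot)\ge\min\mathbf P(c)$, as required. ∎

It remains to show that $c$ cannot be held fixed in Theorem 2, even when the constraints are affine.

*Example* 2. Let $\sigma$ be uniform on $[-1,1]$. With $x=(u,t)\in[-1,1]^2$, $z(s)\in[-2,2]$ and $c=0$, minimize

$$t+\int\big(|u-s|+|z(s)|\big)\,\sigma(ds)$$

subject to

$$-t\le0,\qquad s^3(u-s-z(s))-t\le0 .$$

The choice $u=0$, $t=1$, $z=0$ is strictly feasible. The recourse $z(s)=u-s$ is feasible throughout $K_1$. Thus (A) and the hypotheses of Corollary A hold.

**THEOREM 4.** *In Example 2, the only solution of $\mathbf D(0)$ is $y_1=1$, $y_2=0$. For independent scenarios with law $\sigma$, with probability tending to $1$, every solution of $\mathbf D_N(0)$ has $y_1=0$ and at most two nonzero scenario prices, whose sum is $N$.*

*Proof.* The objective is at least $(1+u^2)/2$, so $u=t=0$, $z=0$ is optimal. There the second-stage constraint is almost surely slack, and hence $y_2=0$. Stationarity in $t$ gives $y_1=1$. A dual solution exists by (1.3).

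Put $d(u)=N^{-1}\sum|u-s_i|$ and $h=N^{-2/5}$. Each of $d(\pm h)-d(0)$ has mean $h^2/2$ and variance at most $h^2/N$. With probability tending to 1, therefore:

- $d(h)>d(0)$ and $d(-h)>d(0)$;
- the $s_i$ are distinct and nonzero, and both $(-h,0)$ and $(0,h)$ contain one of them;
- the numbers of positive and negative $s_i$ differ by at least 4.

Assume all this. By symmetry, suppose the positive scenarios are in the majority. Let $(u,t,z)$ solve $\mathbf P_N(0)$. Comparison with the origin gives $t+d(u)\le d(0)$. Hence $|u|<h$ and $t\le|u|<1$.

Let $a<b$ be the two smallest positive scenarios. Then $a^3<1/N$, and $d$ has slope at most $-2/N$ to the left of $b$. The point $(b,a^3(b-a))$ is feasible with zero recourse, and its cost is less than $d(a)$. Every point whose first coordinate is at most $a$ costs at least $d(a)$. So $u>a$.

Take any dual solution. Stationarity in $t$ gives $y_1+N^{-1}\sum y_2^i=1$, so $y_2^i\le N$. If $0<s_i<u$, then $y_2^is_i^3<1$. Since $z_i$ minimizes $|z|-y_2^is_i^3z$, it must vanish. In particular $t\ge a^3(u-a)>0$. Hence $y_1=0$ and $\sum y_2^i=N$.

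If $s_i\notin(0,u)$, the recourse $z_i=0$ leaves the constraint slack, so $y_2^i=0$. A nonzero price therefore requires $s_i\in(0,u)$ and $s_i^3(u-s_i)=t$. This equation has at most two roots in $(0,u)$. ∎

## 5. Conclusion

For a strictly feasible program, relatively complete recourse makes singular multipliers unnecessary. It does not do the same for their discrete counterparts. In Example 1, each scenario has just two first-stage decisions at which its recourse problem lacks a multiplier. A fixed decision almost never meets these points, so the true multiplier is summable. But the sample objective has kinks there, and the sample solution is drawn to them with a probability that does not tend to zero.

Theorems 2–4 mark the limits of this effect under (A) and independent sampling. With one first-stage variable, concentration can always be avoided. With two, it can be forced at a particular cost even under affine constraints. A random perturbation of the cost, however small, removes it asymptotically when each recourse cost is Lipschitzian, and no weaker modulus of continuity guarantees this.

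Two points are left open. Theorem 2 concerns the joint law of the cost and the sample, and we make no claim for almost every fixed cost. We also do not know whether its Lipschitz hypothesis can be reduced to the requirement that almost every scenario have a recourse multiplier at each point of $K_1$.
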